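# Agent-Distributed Nash Equilibrium Seeking without Monotonicity: The Cost of Strict Semicopositivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds agents need to reach a Nash equilibrium (NE) when the game Hessian is strictly semicopositive but the game is not monotone. Let $\kappa$ be the ratio of the norm of the Hessian to its semicopositivity margin. A proximal response with several stored anchors is shown to converge globally and to be input-to-state stable (ISS). A distributed Newton method is then developed that needs $e^{(\pi/2+o(1))\sqrt\kappa}$ rounds per digit of accuracy. Both methods allow arbitrary convex feasible sets, and neither bound depends on the number of agents. Conversely, every Krylov-type method and every smooth uncoupled method needs $e^{\Omega(\sqrt\kappa)}$ rounds on some quadratic game. The square root comes from a dimension-free spectral bound: the eigenvalues of the Hessian avoid a parabola around the negative real axis, and this parabola is sharp up to a factor of four. The results are applied to game-theoretic model predictive control (MPC).

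## I. Introduction

In a NE problem, each agent $i\in\{1,\dots,N\}$ solves
$$\min_{a_i\in\mathcal A_i}\ J_i(a_i,a_{-i}),\qquad \mathcal A_i\subseteq\mathbb R^{n_i}.\tag{1}$$
Write $\mathcal A=\prod_i\mathcal A_i\subseteq\mathbb R^n$. Let $F=(F_i)_i$, with $F_i=\nabla_{a_i}J_i$, be the pseudogradient, and let its Jacobian $H$ be the game Hessian. When each agent's problem is convex, the NEs are the solutions of
$$F(a)+\mathcal N_{\mathcal A}(a)\ni0,\tag{2}$$
where $\mathcal N_{\mathcal A}$ is the normal cone [2].

Liu and Kolmanovsky [1] show that the Josephy–Newton method for (2) is locally convergent and ISS when $H$ is strictly semicopositive on the critical cone. This condition is weaker than strong monotonicity. Their agent-distributed method, which is based on proximal responses, nevertheless assumes a monotone $F$. We ask whether distributed agents can also work under semicopositivity alone, and at what cost.

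The existing distributed theory does not answer this. Best-response methods converge under a diagonal dominance condition, and regularization extends them to monotone games [3]. The recent corrected best responses of [4] also assume monotonicity. The methods in [5], [6] tolerate a limited violation of it. The closely related uniform P-property gives existence, uniqueness and Lipschitz dependence of the NE, but best responses may fail to converge [7]. For scalar agents, the Fisher–Fuller theorem [8] gives locally stabilizing step sizes, but these are tuned to the whole Hessian. To our knowledge, no agent-distributed method was known to converge on the whole class, and no bound independent of $N$ was available.

We give two such methods and a lower bound. Within the classes of methods defined in Section IV, the cost of halving the error is
$$\exp\big(\Theta(\sqrt\kappa)\big)\ \text{ rounds, uniformly in } N.$$
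For strongly monotone games, by comparison, the cost is linear in the Euclidean condition number [11]. Thus monotonicity can be removed with no dependence on the number of agents, but not at polynomial cost.

Several of our tools are classical. The normal map is due to Robinson [15], and smoothing it is standard [2]. Nested continuation in a parameter was used by Gaponenko [13] for monotone equations. The link between spectra, conformal maps and optimal polynomial iterations is developed in [12] and applied to games in [11], where the spectrum lies in the right half-plane. The blocks in our lower bound are quotients of the kind that arise from discounted games [14].

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|a\|=\max_i|a_i|$, and $\|w\|_*=\sum_i|w_i|$ for the dual norm. Matrices carry the norm induced by $\|\cdot\|$. On complex vectors, the norm of a real matrix grows by a factor of at most $2$. We set $d=\max_in_i$ and $[x]_+=\max\{x,0\}$. The imaginary unit is $\mathrm i$. Constants in $O(\cdot)$ are absolute.

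## II. Strictly Semicopositive Games

### A. Margin and condition number

A matrix $H$ is strictly semicopositive on a cone if $\max_ia_i^T(Ha)_i>0$ for every nonzero $a$ in that cone. We use the following quantitative form.

**Definition 1.** A matrix $H\in\mathbb R^{n\times n}$ has *margin* $\mu>0$ if, for every $a\ne0$, there is an agent $i$ with $a_i\neq0$ and
$$a_i^T(Ha)_i\ge\mu\,|a_i|\,\|a\|.\tag{3}$$

By compactness, $H$ has a positive margin if and only if it is strictly semicopositive on $\mathbb R^n$. For scalar agents this means that $H$ is a P-matrix, and the best value of $1/\mu$ is the perturbation constant of Chen and Xiang [10]. Three facts follow directly from (3).

- **P1.** If $\Delta$ is block diagonal and $\Delta+\Delta^T\succeq0$, then $H+\Delta$ has margin $\mu$. In particular, $\|(H+\Delta)^{-1}\|\le1/\mu$.
- **P2.** If $\|E\|<\mu$, then $H+E$ has margin $\mu-\|E\|$.
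- **P3.** The diagonal blocks of $H$ are positive definite.

The standing assumptions are as follows.

**A1.** Each $\mathcal A_i$ is nonempty, closed and convex, each $J_i$ is twice continuously differentiable, and $\|H(a)\|\le L$ on $\mathcal A$.

**A2.** $H(a)$ has margin $\mu$ for every $a\in\mathcal A$.

The *condition number* is $\kappa=L/\mu\ge1$. By P3, each agent's problem is convex. If $\mathcal A$ is compact, A2 holds for some $\mu$ whenever every $H(a)$ is strictly semicopositive on $\mathbb R^n$.

**Remark 1.** For polyhedral sets, our convergence results also apply locally under the critical cone hypothesis of [1]. Give the constraints unit normals. Let $a^0\in\mathcal A$ satisfy $\|a^0-a^*\|\le\delta$, where $2\delta$ is smaller than every positive slack at the NE $a^*$. The constraints with slack at most $\delta$ at $a^0$ are then exactly those active at $a^*$. Let each agent turn these into equalities and stay within $\delta$ of $a_i^0$. The remaining directions form a subspace of the critical cone. For small $\delta$, P2 shows that the restricted game satisfies A1 and A2 in orthonormal coordinates of that subspace, and its NE is $a^*$.

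### B. Smoothed normal map

Let $\Pi=(\Pi_i)_i$ be the projection onto $\mathcal A$, and put $\sigma=L+\mu$. For $\eta>0$, let block $i$ of $Q_\eta(z)$ be the average of $\Pi_i$ over the ball of radius $\eta$ around $z_i$. Set $Q_0=\Pi$ and
$$\Psi_\eta(z)=F(Q_\eta(z))+\sigma\big(z-Q_\eta(z)\big).\tag{4}$$
For $\eta>0$, the Jacobian of $\Psi_\eta$ is
$$M=HP+\sigma(I-P),\qquad H=H(Q_\eta(z)),\quad P=\nabla Q_\eta(z).\tag{5}$$

The next lemma collects facts of a standard type (cf. [2], [10]) with the constants we need. All proofs are given in the Appendix.

**Lemma 1.** *Let A1 and A2 hold, and let $\eta>0$.*

*(a) $Q_\eta$ takes values in $\mathcal A$, and $\|\Psi_\eta(z)-\Psi_0(z)\|\le2\sigma\eta$. The matrix $P$ is block diagonal and symmetric, satisfies $0\preceq P\preceq I$, and is $d/(2\eta)$-Lipschitz in $z$.*

*(b) $\|PM^{-1}\|\le1/\mu$ and $\|M^{-1}\|\le3/\mu$.*

*(c) For $t\ge0$, the inclusion $F(a)+ta+\mathcal N_{\mathcal A}(a)\ni y$ has a unique solution $R_t(y)$, and $R_t$ is $1/\mu$-Lipschitz. The unique NE $a^*=R_0(0)$ satisfies $\|\Pi(z)-a^*\|\le\|\Psi_0(z)\|/\mu$ for all $z$.*

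### C. Spectrum of the game Hessian

Kellogg [9] proved that the eigenvalues of an $n\times n$ P-matrix, $n\ge 2$, satisfy $|\arg\lambda|<\pi-\pi/n$. The excluded wedge closes as $n$ grows. The following theorem replaces it by a region that depends only on the margin.

**Theorem 1.** *Let $H$ have margin $\mu$, and put $\chi(\lambda)=(|\lambda|+\operatorname{Re}\lambda)/2=(\operatorname{Re}\sqrt\lambda)^2$. If $\chi(\lambda)<\mu$, then $H-\lambda I$ is invertible and*
$$\|(H-\lambda I)^{-1}\|\le\frac{2}{\mu-\chi(\lambda)}.\tag{6}$$
*In particular, every eigenvalue of $H$ satisfies $\operatorname{Re}\sqrt\lambda\ge\sqrt\mu$.*

The excluded set is the inside of a parabola with focus $0$ and vertex $\mu$. At $-t$ its half-width is about $2\sqrt{\mu t}$, whereas P1 alone excludes only a strip of half-width of order $\mu$. This gain produces the exponent $\sqrt\kappa$ below.

**Remark 2.** For every $\varphi\in(0,\pi)$, Appendix F constructs matrices with margin $\sin^2(\varphi/4)$ and eigenvalues arbitrarily close to $e^{\mathrm i(\pi-\varphi)}$. At that point $\chi=\sin^2(\varphi/2)\le4\sin^2(\varphi/4)$. By scaling, the parabola is therefore sharp up to a factor of four in every direction.

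## III. Agent-Distributed Methods

In one *round*, each agent broadcasts a vector in $\mathbb R^{n_i}$. It then performs a computation that uses only $J_i$, $\mathcal A_i$, the vectors broadcast so far, and the constants in the assumptions.

### A. Proximal response with dyadic anchors

The usual proximal response can fail under A2. Take three unconstrained scalar agents with $H=I+3C$, where $C$ is the cyclic shift. The principal minors are $1$, $1$ and $28$, so A2 holds. However, two eigenvalues have real part $-1/2$. The simultaneous proximal response with weight $\tau$ has iteration matrix $I-H/(1+\tau)$, which is unstable for every $\tau\ge0$.

The remedy is to keep several anchors and refresh them at different rates. Let $h=\mu/5$, $m=\lceil10\kappa\rceil$ and $[k]_j=2^j\lfloor k/2^j\rfloor$. Consider
$$a_i^{k+1}=\operatorname*{argmin}_{a_i\in\mathcal A_i}\Big\{J_i(a_i,a_{-i}^k)+\frac h2\sum_{j=1}^m\big|a_i-a_i^{[k]_j}\big|^2\Big\}+v_i^k.\tag{7}$$
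The disturbance $v^k$ models inexact computation, and we assume that $a^{k+1}$ remains in $\mathcal A$. Each subproblem is an ordinary proximal response centered at the mean of the anchors.

**Theorem 2.** *Let A1 and A2 hold, and let $\bar v=\sup_k\|v^k\|$. For every $a^0\in\mathcal A$ and every $k$ divisible by $2^m$,*
$$\|a^{k+2^m}-a^*\|\le\tfrac12\|a^k-a^*\|+(3/2)^m\,\bar v.\tag{8}$$
*Thus (7), sampled every $2^m$ rounds, is globally ISS, with constants that depend only on $\kappa$.*

### B. Distributed Newton method

To reduce the exponent from $\kappa$ to $\sqrt\kappa$, we add the smoothness assumption used in [1].

**A3.** $H$ is $L_H$-Lipschitz on $\mathcal A$.

We first solve the Newton system $Mp=b$ approximately. The idea is to continue the solution of $(M+\zeta P)p=b$ analytically from $\zeta=\sigma$, where a Neumann series converges, to $\zeta=0$. Theorem 1 provides the domain for this continuation. Define
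$$\nu=\frac{\mu\kappa}{\kappa+1},\qquad \psi(w)=\frac{16\nu}{\pi^2}\operatorname{artanh}^2\!\sqrt w,\qquad w_0=\tanh^2\Big(\frac\pi4\sqrt{\frac\sigma\nu}\Big),$$
$$\zeta(u)=\psi\Big(\frac{w_0-u}{1-w_0u}\Big)=\sigma+\sum_{l\ge1}\zeta_lu^l.\tag{9}$$
The coefficients $\zeta_l$ are real and depend only on $L$ and $\mu$. With $T=\sigma^{-1}\sum_{l=0}^{s-1}(-HP/\sigma)^l$, compute
$$p^0=Tb,\qquad p^l=-TP\sum_{j=1}^l\zeta_jp^{l-j},\qquad p=\sum_{l=0}^{k-1}w_0^l\,p^l.\tag{10}$$
Multiplication by $P$ is local. Multiplication by $H$ takes one round, in which each agent differentiates its own gradient along the broadcast direction. Hence (10) takes at most $sk$ rounds.

**Lemma 2.** *Under A1 and A2, there are $s$ and $k$ depending only on $\kappa$, with $sk=O(\kappa^2e^{\pi\sqrt\kappa/2})$, for which (10) gives $\|Mp-b\|\le\|b\|/2$.*

The full method takes $a^0\in\mathcal A$, a bound $D\ge\|a^0-a^*\|$, and a tolerance $\varepsilon\in(0,1)$. It starts from $z=a^0-F(a^0)/\sigma$ and $r=5\sigma D$, and repeats the following stage while $r>\mu\varepsilon D$.

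1. Set $\eta=r/(20\sigma)$ and $\alpha=\mu^2/\big(360(L_Hr+20\sigma^2d)\big)$.
2. Repeat $\lceil3/\alpha\rceil$ times: broadcast $Q_\eta(z)$, apply (10) with $b=-\Psi_\eta(z)$, and replace $z$ by $z+\alpha p$.
3. Halve $r$.

**Theorem 3.** *Let A1–A3 hold. The method stops after*
$$O\Big(\kappa^4e^{\pi\sqrt\kappa/2}\Big(d\log\frac{2\kappa}\varepsilon+\frac{L_HD}{L}\Big)\Big)\tag{11}$$
*rounds, with $\|\Pi(z)-a^*\|\le\varepsilon D$. This remains true if each evaluation of $F$ has an error of norm at most $\mu\varepsilon D/50$.*

## IV. Lower Bound

Consider unconstrained quadratic games with scalar agents,
$$J_i(a)=\tfrac12a_i^2+a_i\sum_{j\ne i}H_{ij}a_j,\qquad F(a)=Ha,\qquad a^*=0.\tag{12}$$

**Definition 2.** A method is of *Krylov type* if, on the games (12), its estimate after $k$ rounds lies in $a^0+\operatorname{span}\{H^lF(a^0):0\le l<k\}$.

The coefficients may be chosen with full knowledge of the game. The class contains gradient play, extragradient, momentum methods, Anderson acceleration and GMRES. Because $H_{ii}=1$, it also contains simultaneous best and proximal responses, and both methods of Section III.

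**Theorem 4.** *For every $\kappa\ge1600$ and $K\ge1$, there are a game (12) satisfying A1 and A2 with $L=5$ and $\mu=5/\kappa$, and a point $a^0\neq a^*$, such that every Krylov-type method satisfies*
$$\|a^k-a^*\|\ge\tfrac14\exp\big(-12k\,e^{-\sqrt\kappa/80}\big)\,\|a^0-a^*\|,\qquad k\le K.\tag{13}$$

Relative accuracy $\varepsilon$ therefore needs at least $\frac1{12}e^{\sqrt\kappa/80}\ln\frac1{4\varepsilon}$ rounds in the worst case. For these games $d=1$ and $L_H=0$, so this matches (11) up to the constant in the exponent.

In view of [8], one might hope to do better by giving the agents different time scales. This does not help if the tuning is chosen before the game. Call a method *smooth uncoupled* if
$$a_i^k=a_i^0+T_i^k\big(F_i(a^0),\dots,F_i(a^{k-1})\big),$$
where $T_i^k(0)=0$ and $T_i^k$ is differentiable at $0$. The rules may depend on $i$, $k$, $N$, $L$ and $\mu$. For each $k$, we require $\nabla T_i^k(0)$ to be bounded over $i$ and $N$. Proximal responses with arbitrary weights $\tau_i\ge0$ are an example.

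**Corollary 1.** *For every smooth uncoupled method, $\kappa\ge1600$ and $K\ge1$, there are a game as in Theorem 4 and a point $a^0\neq a^*$ for which (13) holds with $1/5$ in place of $1/4$.*

**Remark 3.** The number of agents in these games grows with $K$ and $\kappa$. The bounds concern the two stated classes. They do not cover methods that exchange Hessian rows, multiply by $H^T$, or identify the game by nonsmooth probing.

## V. Application to Game-Theoretic MPC

Consider game-theoretic MPC with input constraints. At time $t$, the agents face a game (1) with fixed sets $\mathcal A_i$ and a pseudogradient $F^{x(t)}$ that depends on the plant state. Following the time-distributed approach of [1], [16], they perform $K$ rounds per sample, starting from the previous estimate. Let $e(t)$ be the difference between the estimate and the NE at time $t$, and let $\Delta x(t)=x(t+1)-x(t)$.

**Corollary 2.** *Let A1 and A2 hold uniformly in $x$, and let $\|F^x(a)-F^{x'}(a)\|\le L_x|x-x'|$ on $\mathcal A$.*

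*(a) With $K=j2^m$ rounds of (7) per sample and any feasible initial estimate,*
$$\|e(t+1)\|\le2^{-j}\Big(\|e(t)\|+\frac{L_x}\mu|\Delta x(t)|\Big)+2(3/2)^m\bar v.$$

*(b) Let $\kappa\ge1600$. Suppose that a Krylov-type solver with $K$ rounds per sample satisfies $\|e(t+1)\|\le\theta\|e(t)\|$ on all games in the class when the state is constant. Then $\theta\ge\exp(-12Ke^{-\sqrt\kappa/80})$.*

Part (a) is a tracking bound of the form studied in [1]. It holds for distributed agents and needs neither monotonicity nor a small initial error. Part (b) shows that a fixed contraction per sample requires $K=e^{\Omega(\sqrt\kappa)}$.

## VI. Conclusion

Strict semicopositivity of the game Hessian is sufficient for global and robust agent-distributed NE seeking, at a rate independent of the number of agents. For Krylov-type and smooth uncoupled methods, the worst-case cost is exponential in $\sqrt\kappa$, and a distributed Newton method attains this order. Three questions remain open: the exact constant in the exponent, which lies between $1/80$ and $\pi/2$; whether A3 is needed for the exponent $\sqrt\kappa$; and whether the lower bound extends to all methods that query only the pseudogradient.

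## Appendix

### A. Proof of Lemma 1

(a) An average of points of $\mathcal A_i$ lies in $\mathcal A_i$. Since $\Pi_i$ is nonexpansive, $\|Q_\eta(z)-\Pi(z)\|\le\eta$, which gives the bound on $\Psi_\eta-\Psi_0$.

The map $\Pi_i$ is the gradient of a convex function. Its Jacobian therefore exists almost everywhere, is symmetric, and lies between $0$ and $I$. Block $i$ of $P$ is the average of this Jacobian over a ball. Two balls of radius $\eta$ whose centers are $\delta\le2\eta$ apart share a ball of radius $\eta-\delta/2$. The unshared fraction of each is thus at most $1-(1-\delta/2\eta)^d\le d\delta/(2\eta)$. This gives the Lipschitz bound.

(b) If $P\succ0$, then
$$M=(H+S)P,\qquad S=\sigma(P^{-1}-I)\succeq0.\tag{14}$$
By P1, $\|Pz\|\le\|Mz\|/\mu$. The identity $\sigma z=Mz+(\sigma I-H)Pz$ then gives $\|z\|\le3\|Mz\|/\mu$. Both inequalities extend to singular $P$ by continuity.

(c) The map $F+tI$ satisfies the assumptions with the same $\mu$, so we may take $t=0$. Hadamard's theorem states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism [17, Thm. 5.3.10]. By (b), it applies to $\Psi_\eta$. Moreover, $\Psi_\eta^{-1}$ is $3/\mu$-Lipschitz and $Q_\eta\circ\Psi_\eta^{-1}$ is $1/\mu$-Lipschitz. Letting $\eta\to0$ gives
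$$\|\Pi(z)-\Pi(z')\|\le\|\Psi_0(z)-\Psi_0(z')\|/\mu.\tag{15}$$
The points $z_\eta=\Psi_\eta^{-1}(y)$ satisfy $\|z_\eta-z_{\eta'}\|\le6\sigma(\eta+\eta')/\mu$. They therefore converge to a solution of $\Psi_0(z)=y$.

Finally, $a$ solves the inclusion if and only if $a=\Pi(z)$ for some $z$ with $\Psi_0(z)=y$. For the forward direction, take $z=a+(y-F(a))/\sigma$. All remaining claims follow from (15). ∎

### B. Proof of Theorem 1

*Step 1: a dual form of the margin.* Let $w\in\mathbb R^n$ have nonzero blocks. Put $\hat w_i=w_i/|w_i|$, $y=H^Tw$ and $g_i=[\hat w_i^Ty_i]_+\hat w_i-y_i$. Then $g_i^Tw_i\ge0$. Define a block diagonal matrix $\Delta$ by
$$\Delta_i^T=|w_i|^{-2}\big((g_i^Tw_i)I+g_iw_i^T-w_ig_i^T\big).$$
We have $\Delta+\Delta^T\succeq0$ and $\Delta_i^Tw_i=g_i$. By P1 and duality,
$$\mu\|w\|_*\le\|(H+\Delta)^Tw\|_*=\sum_i\big[\hat w_i^T(H^Tw)_i\big]_+.\tag{16}$$

*Step 2: averaging over the phase.* Let $w\in\mathbb C^n$ have nonzero blocks, and put $f=(H^T-\lambda I)w$. Define $w(\theta)=\operatorname{Re}(e^{\mathrm i\theta}w)$ and $\rho_i(\theta)=|w_i(\theta)|$. Each $\rho_i$ is Lipschitz, periodic and positive almost everywhere. Denote its mean by $\bar\rho_i$.

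We have
$$H^Tw(\theta)=\operatorname{Re}(\lambda e^{\mathrm i\theta}w)+\operatorname{Re}(e^{\mathrm i\theta}f).$$
Applying (16) to $w(\theta)$ gives, for almost every $\theta$,
$$\mu\sum_i\rho_i(\theta)\le\sum_i[c_i(\theta)]_++\|f\|_*,\qquad c_i(\theta)=\hat w_i(\theta)^T\operatorname{Re}(\lambda e^{\mathrm i\theta}w_i).\tag{17}$$

Since $c_i=(\operatorname{Re}\lambda)\rho_i+(\operatorname{Im}\lambda)\rho_i'$, the mean of $c_i$ is $(\operatorname{Re}\lambda)\bar\rho_i$. Since $|c_i(\theta)|\le|\lambda|\rho_i(\theta+\arg\lambda)$, the mean of $|c_i|$ is at most $|\lambda|\bar\rho_i$. Hence the mean of $[c_i]_+=(c_i+|c_i|)/2$ is at most $\chi(\lambda)\bar\rho_i$.

Also, $\rho_i\le|w_i|$ and $\rho_i^2$ has mean $|w_i|^2/2$, so $\bar\rho_i\ge|w_i|/2$. Averaging (17) yields
$$\tfrac12\big(\mu-\chi(\lambda)\big)\|w\|_*\le\|(H^T-\lambda I)w\|_*.$$
This extends to all $w$ by continuity, and (6) follows by duality. ∎

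### C. Proof of Theorem 2

For $0\le\ell\le m$ and $k$ divisible by $2^\ell$, define
$$b_{\ell,k}=R_{(m-\ell)h}\Big(h\sum_{j=\ell+1}^m a^{[k]_j}\Big).$$
We prove by induction on $\ell$ that
$$\|a^{k+2^\ell}-b_{\ell,k}\|\le\tfrac12\|a^k-b_{\ell,k}\|+(3/2)^\ell\bar v.\tag{18}$$
The case $\ell=m$ is (8).

Let $\ell=0$. Write $b=b_{0,k}$, and let $a^+_i$ be the exact minimizer in (7). Comparing the optimality conditions for $a_i^+$ and $b_i$ gives
$$mh|a_i^+-b_i|^2\le\big(F_i(b)-F_i(a_i^+,a_{-i}^k)\big)^T(a_i^+-b_i).$$
By convexity of $J_i(\cdot,a_{-i}^k)$, the right side does not decrease when $F_i(a_i^+,a_{-i}^k)$ is replaced by $F_i(b_i,a_{-i}^k)$. It is thus at most $L\|a^k-b\|\,|a_i^+-b_i|$. Since $mh\ge2L$, (18) follows.

Let $\ell\ge1$, and write $b=b_{\ell,k}=R_t(y)$ with $t=(m-\ell)h$. Throughout rounds $k,\dots,k+2^\ell-1$, anchor $\ell$ equals $a^k$ and the higher anchors are fixed. Both halves of this period therefore have the same target,
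$$b'=b_{\ell-1,k}=b_{\ell-1,k+2^{\ell-1}}=R_{t+h}(y+ha^k).$$
Since $b=R_{t+h}(y+hb)$, Lemma 1(c) gives $\|b'-b\|\le\frac15\|a^k-b\|$. Two applications of the induction hypothesis give
$$\|a^{k+2^\ell}-b'\|\le\tfrac14\|a^k-b'\|+(3/2)^\ell\bar v.$$
Now (18) follows from $\frac15+\frac14\cdot\frac65=\frac12$. ∎

### D. Proof of Lemma 2

*Step 1: a uniform bound.* Put $M(\zeta)=M+\zeta P$ and
$$\Omega=\{\zeta:|\operatorname{Im}\sqrt\zeta|<\sqrt\nu\}=\{\zeta:\chi(-\zeta)<\nu\}.$$
Let $\zeta\in\Omega$, and assume first that $P\succ0$. By (14), $M(\zeta)=(H+S+\zeta I)P$. The matrix $H+S$ has margin $\mu$, and $\mu-\nu=\mu/(\kappa+1)$. Theorem 1 therefore gives
$$\|Pz\|\le2(\kappa+1)\|M(\zeta)z\|/\mu.$$

We claim that $\sigma\|z\|\le\|M(\zeta)z\|+5\sigma\|Pz\|$. There are two cases.

- If $\operatorname{Re}\zeta\ge\sigma$, use $(\zeta P+\sigma(I-P))z=M(\zeta)z-HPz$. The matrix on the left is block diagonal and normal, with eigenvalues of modulus at least $\sigma$.
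- Otherwise $|\zeta|<\sigma+2\nu\le2\sigma$, and we use $\sigma z=M(\zeta)z-(H+(\zeta-\sigma)I)Pz$.

Combining the two estimates and extending to singular $P$ by continuity, we obtain
$$\|M(\zeta)^{-1}\|\le B:=11(\kappa+1)/\mu\qquad\text{on }\Omega.$$

*Step 2: the Neumann series.* Let $X=-HP/\sigma$. Then $\|X\|\le\kappa/(\kappa+1)$ and $M(\sigma)=\sigma(I-X)$. Hence
$$T^{-1}=M(\sigma)+E,\qquad E=M(\sigma)X^s(I-X^s)^{-1}.$$
Since $\sigma B=11(\kappa+1)^2$, some $s=O(\kappa\log2\kappa)$ gives $\|E\|\le1/(8B)$, also on complex vectors. Then $\|(M(\zeta)+E)^{-1}\|\le2B$ on $\Omega$.

*Step 3: continuation.* The function $\psi$ is analytic in the unit disk, because it is even in $\sqrt w$. It maps the disk into $\Omega$, because $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ there. Thus $\zeta(u)$ maps the disk into $\Omega$, with $\zeta(0)=\sigma$ and $\zeta(w_0)=0$. The function
$$p(u)=\big(M(\zeta(u))+E\big)^{-1}b=\big(T^{-1}+(\zeta(u)-\sigma)P\big)^{-1}b$$
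is therefore analytic in the disk and bounded by $2B\|b\|$.

Comparing powers of $u$ shows that its Taylor coefficients are the vectors $p^l$ in (10). Cauchy's estimate gives $\|p^l\|\le2B\|b\|$. Since $\|M\|\le2\sigma$ and $(M+E)p(w_0)=b$,
$$\|Mp-b\|\le\|M\|\,\|p-p(w_0)\|+\|Ep(w_0)\|\le\Big(\frac{4\sigma Bw_0^k}{1-w_0}+\frac14\Big)\|b\|.$$
Finally, $\sqrt{\sigma/\nu}\le\sqrt\kappa+1$, so
$$(1-w_0)^{-1}=\cosh^2\big(\tfrac\pi4\sqrt{\sigma/\nu}\big)\le e^{\pi(\sqrt\kappa+1)/2}.$$
Some $k=O(\sqrt\kappa\,e^{\pi\sqrt\kappa/2})$ makes the first term in the parentheses at most $1/4$. ∎

### E. Proof of Theorem 3

We show that $\|\Psi_0(z)\|\le r$ at the start of each stage and at termination. The accuracy claim then follows from Lemma 1(c).

The map $\Psi_0$ is $2\sigma$-Lipschitz and vanishes at $z^*=a^*-F(a^*)/\sigma$. Initially $\|z-z^*\|\le2.5D$, even with the permitted evaluation error. The claim therefore holds for $r=5\sigma D$.

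Consider one stage, and write $\rho=\|\Psi_\eta(z)\|$. At its start, $\rho\le1.1r$ by Lemma 1(a). Evaluation errors are at most $r/50$. By A3 and Lemma 1(a), the Jacobian (5) is Lipschitz with constant $\Lambda=L_H+20\sigma^2d/r$. Note that $\alpha=\mu^2/(360\Lambda r)\le1$.

Suppose that $\rho\le1.1r$ before a Newton step. Lemma 2 and Lemma 1(b) give
$$\|Mp+\Psi_\eta(z)\|\le\rho/2+0.03r,\qquad\|p\|\le\frac3\mu\cdot\frac32\,(1.12r)\le\frac{6r}\mu.$$
By Taylor's formula, the new residual $\rho^+$ satisfies
$$\rho^+\le(1-\alpha)\rho+\alpha(\rho/2+0.03r)+\tfrac12\Lambda\alpha^2\|p\|^2\le(1-\alpha/2)\rho+0.08\alpha r.$$
Hence $\rho^+\le1.1r$ and $\rho^+-0.16r\le(1-\alpha/2)(\rho-0.16r)$. After $\lceil3/\alpha\rceil$ steps, $\rho\le(0.16+0.94e^{-3/2})r<0.4r$. Therefore $\|\Psi_0(z)\|\le r/2$, which proves the claim.

There are $O(\log(2\kappa/\varepsilon))$ stages. Each has $O(\kappa^2d+L_Hr/\mu^2)$ Newton steps, and the values of $r$ sum to at most $10\sigma D$. Multiplying the total number of steps by the cost in Lemma 2 gives (11). ∎

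### F. Proof of Theorem 4

*Step 1: the basic block.* Let $\varphi\in(0,\pi)$ and $\rho=\cos(\varphi/2)$. Let $C$ be the cyclic shift $(Cu)_l=u_{l+1}$ of size $p\ge3$. Define
$$H_0=(I-\rho C)(I-\rho C^T)^{-1}=-\rho C+(1-\rho^2)(I-\rho C^T)^{-1}.$$
The second expression gives $\|H_0\|\le3$.

For $a\ne0$, write $a=(I-\rho C^T)u$. Then $H_0a=(I-\rho C)u$ and $\|a\|\le2\|u\|$. At an index where $|u_l|=\|u\|$, both $a_l$ and $(H_0a)_l$ have the sign of $u_l$ and modulus at least $(1-\rho)\|u\|$. Hence $H_0$ has margin $(1-\rho)/2=\sin^2(\varphi/4)$.

If $\omega$ is a primitive $p$th root of unity, then $(\omega^l)_l$ is an eigenvector of $H_0$ with eigenvalue
$$\lambda_\omega=\frac{1-\rho\omega}{1-\rho\bar\omega}=e^{2\mathrm i\arg(1-\rho\omega)}.$$
As $p$ and $\omega$ vary, these eigenvalues are dense in the arc $|\arg\lambda|\le2\arcsin\rho=\pi-\varphi$ of the unit circle.

*Step 2: filling a sector.* Take $\varphi=40/\sqrt\kappa\le1$, and let
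$$\mathcal K=\{\lambda:e^{-1}\le|\lambda|\le1,\ |\arg\lambda|\le\pi-\varphi\}.$$
The numbers $s\lambda_\omega$ with $s\in[e^{-1},1]$ are dense in $\mathcal K$. Polynomials of degree at most $K$ that are bounded by $1$ on $\mathcal K$ are equicontinuous there. Some finite set $\mathcal S$ of these numbers therefore satisfies $\max_{\mathcal S}|q|\ge\frac12\max_{\mathcal K}|q|$ for every polynomial $q$ of degree at most $K$.

Let $G$ be the direct sum of the corresponding blocks $sH_0$. Let $u^0$ equal $(\operatorname{Re}\omega^l)_l$ on each block, so that $\|u^0\|=1$. Then $\|G\|\le3$, and $G$ has margin $\mu_0=e^{-1}\sin^2(\varphi/4)\ge35/\kappa$.

For any complex $c$, we have $\max_l|\operatorname{Re}(c\,\omega^l)|\ge|c|/2$. Hence every real polynomial $q$ of degree at most $K$ satisfies
$$\|q(G)u^0\|\ge\tfrac14\max_{\mathcal K}|q|.\tag{19}$$

*Step 3: making the diagonal constant.* Replace each agent by a group of $g\ge4\kappa$ agents. With $\mathbf 1\in\mathbb R^g$ the all-ones vector, put
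$$H=I+(G-I)\otimes\frac{\mathbf 1\mathbf 1^T-I}{g-1},\qquad\bar H=I+(G-I)\otimes\frac{\mathbf 1\mathbf 1^T}g.$$
Then $H_{ii}=1$, $\|H\|\le5$, $\|H-\bar H\|\le8/g$, and $H(u\otimes\mathbf 1)=(Gu)\otimes\mathbf 1$.

We claim that $\bar H$ has margin $\mu_0/5$. Let $\bar a$ be the vector of group means of $a\ne0$. For agent $i$ in group $j$,
$$(\bar Ha)_i=a_i-\bar a_j+(G\bar a)_j.$$

- If $\|\bar a\|\le\|a\|/5$, an agent with $|a_i|=\|a\|$ has $\operatorname{sign}(a_i)(\bar Ha)_i\ge\|a\|-4\|\bar a\|\ge\|a\|/5$.
- Otherwise, after changing the sign of $a$ if necessary, the margin of $G$ gives a group with $\bar a_j>0$ and $(G\bar a)_j\ge\mu_0\|\bar a\|$. An agent in that group with $a_i\ge\bar a_j$ has $(\bar Ha)_i\ge\mu_0\|a\|/5$.

This proves the claim. By P2, $H$ has margin $7/\kappa-2/\kappa=5/\kappa$. We take $a^0=u^0\otimes\mathbf 1$.

*Step 4: a polynomial estimate.* Let $q$ have degree at most $k$, with $|q|\le1$ on $\mathcal K$. Bernstein's inequality states that a polynomial of degree at most $k$ bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|x\pm\sqrt{x^2-1}|^k\le(2|x|+1)^k$ at every complex $x$. Rescale the interval $[e^{-1},1]\subset\mathcal K$ to $[-1,1]$. The unit disk is mapped into $|x|\le5.4$, so $\ln|q|\le3k$ on the unit disk.

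Parameterize the gap in $\mathcal K$ by $\lambda=-e^{\xi+\mathrm i\theta}$, with $-1\le\xi\le0$ and $|\theta|\le\varphi$. The function $\ln|q|$ is subharmonic on this rectangle. It is at most $0$ on the sides $|\theta|=\varphi$ and at most $3k$ on the other two sides. With $\beta=\pi/(3\varphi)$, it is therefore dominated by the harmonic function
$$6k\cos(\beta\theta)\,\frac{\cosh\big(\beta(\xi+1/2)\big)}{\cosh(\beta/2)}.$$
Setting $\xi=-1/2$ shows that $\ln|q|\le12ke^{-\beta/2}$ on the whole circle $|\lambda|=e^{-1/2}$. By the maximum principle, the same bound holds at $0$. Since $\beta/2\ge\sqrt\kappa/80$, rescaling gives
$$\max_{\mathcal K}|q|\ge|q(0)|\exp\big(-12k\,e^{-\sqrt\kappa/80}\big)\tag{20}$$
for every polynomial of degree at most $k$.

A Krylov-type method has $a^k=q(H)a^0$ for a real polynomial $q$ of degree at most $k$ with $q(0)=1$. Thus $\|a^k\|=\|q(G)u^0\|$, and (19) and (20) give (13). ∎

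### G. Proof of Corollary 1

Let $N_0$ be the number of agents in the game of Theorem 4. The arrays $(\nabla T_i^k(0))_{k\le K}$ lie in a fixed bounded set. For large $N$, some $N_0$ agents therefore have arrays as close to one another as we wish. Let these agents play the game of Theorem 4 from $\delta a^0$. Give every other agent the cost $a_i^2/2$ and the initial decision $0$, where it remains. The constants $L$ and $\mu$ are unchanged.

As $\delta\to0$, the iterates divided by $\delta$ converge to those of the linearized rules. These depend uniformly continuously on the arrays, and they form a Krylov-type method when the arrays coincide. Taking $N$ large and then $\delta$ small, the claim follows from (13). ∎

### H. Proof of Corollary 2

(a) The NE at $x'$ solves the inclusion of Lemma 1(c) for $F^x$, with $t=0$ and $\|y\|\le L_x|x-x'|$. Hence the NE moves by at most $L_x|\Delta x(t)|/\mu$ between samples. Applying (8) $j$ times gives the bound.

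(b) With a constant state, $t$ samples form a Krylov-type method with $Kt$ rounds. Theorem 4 gives $\theta^t\ge\frac14\exp(-12Kt\,e^{-\sqrt\kappa/80})$ for every $t$. Take $t$th roots and let $t\to\infty$. ∎
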